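# The Stochastic Average Gradient Method on Non-Convex Sums: Slow Iterates, Fast Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic average gradient method (SAG) caches the latest gradient of each of $n$ functions and steps along their plain average. On convex sums it can be nearly $n$ times faster than gradient descent. On general smooth non-convex sums, no speedup has been proved, although the closely related SAGA gains a factor $n^{1/3}$. We show that the missing speedup is a property of the method. For **every constant step size**, there is an $L$-smooth problem with initial gap $\Delta$ on which, with high probability, **none** of the first $\Omega(nL\Delta/(\varepsilon^2\log n))$ iterates is $\varepsilon$-stationary. The logarithm disappears for step sizes up to $1/(L\log n)$, and the bound then matches the upper bound. All $n$ functions in the hard problem are identical. An error decomposition identifies delay as the cause, and it also gives a positive result: the cached average becomes small after $O(\sqrt n\,L\Delta/\varepsilon^2)$ steps. If the objective has a Lipschitz Hessian, a moving average of the unmodified iterates reaches stationarity at this faster rate for small $\varepsilon$.

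## 1 Introduction

Many learning problems minimize an average $F=\frac1n\sum_i f_i$ of losses, one for each example or client. **SAG** (Le Roux et al., 2012; Schmidt et al., 2017) refreshes one random gradient per step and averages it with the cached gradients of all other components. The same rule is used in federated learning. Chang et al. (2025) derive it from a decomposition of the update error into noise, participation bias and delay. Their observation is that an equally weighted cache removes the bias, so that the update describes the whole objective at stale models.

For convex losses, random refreshing lets SAG take steps about $n$ times larger than cyclic refreshing permits. To our knowledge, it has remained open whether any of this advantage survives for **general non-convex** losses. SAGA and SPIDER need on the order of $n^{2/3}L\Delta/\varepsilon^2$ and $n^{1/2}L\Delta/\varepsilon^2$ gradients, whereas the known bounds for SAG are no better than the $nL\Delta/\varepsilon^2$ of gradient descent. Two issues make the question difficult:

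- **Large steps remain stable.** Arguments based on the maximum delay stop at step size $1/(nL)$. We show that SAG is stable up to order $1/(\sqrt nL)$, so a lower bound cannot rely on divergence.
- **The trajectory is random.** A hard function must be fixed in advance, yet its gradient must be large at every iterate of a long random run.

We address both issues and make the following contributions.

- **Analytical Framework (Section 3).** We use a decomposition resembling that of Chang et al., treating the refresh times as the source of noise. SAG then behaves like a particle with friction $1/n$ and a small random perturbation.
- **Complexity of the Iterates (Theorems 1 and 2).** With the best constant step size, SAG needs $\tilde\Theta(nL\Delta/\varepsilon^2)$ gradients. This separates it from SAGA by a polynomial factor.
- **Faster Averages (Theorems 2 and 3).** The cached average converges $\sqrt n$ times faster. With a $\rho$-Lipschitz Hessian, an averaged model needs $O(n+\sqrt nL\Delta/\varepsilon^2+n\sqrt\rho\,\Delta/\varepsilon^{3/2})$ gradients.

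Overall, the cache gives an accurate gradient of the recent past, and the slowdown comes from attributing that gradient to the current model.

## 2 Related Work

**Cached Gradients and their Challenges.** Averaging cached gradients goes back to the cyclic method of Blatt et al. (2007). SAG randomizes the order, and SAGA (Defazio et al., 2014) gives the newest gradient difference $n$ times more weight to make the update unbiased. Morin and Giselsson (2019) study intermediate weights for convex problems. Federated versions of the cache include MIFA (Gu et al., 2021) and ACE (Chang et al., 2025). The closest non-convex results for SAG are those of Driggs et al. (2022), Even (2023) and Zhu et al. (2026). Under uniform sampling, their bounds grow at least linearly in $n$. We know of no earlier lower bound that explains this dependence.

**Analysis Strategies.** Three lines of work inform ours.

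First, other estimators provably improve on gradient descent. A version of SAGA needs $O(n+n^{2/3}L\Delta/\varepsilon^2)$ gradients (Reddi et al., 2016). SPIDER and PAGE attain the optimal $O(n+\sqrt nL\Delta/\varepsilon^2)$ (Fang et al., 2018; Li et al., 2021). Oracle lower bounds therefore cannot decide our question.

Second, there are lower bounds for particular methods, such as SGD (Drori and Shamir, 2020) and the heavy-ball method (Goujaud et al., 2023). Our construction is of this kind. Its new elements are a family of coordinates that start moving one after another on any sample path, and valleys that give back almost all of the decrease in the objective.

Third, our upper bounds borrow from the study of momentum. Schmidt et al. (2017) note the resemblance between SAG and momentum, and we use the classical heavy-ball energy (Polyak, 1964). Passing from an average of gradients to the gradient at an average is a known use of Hessian smoothness (Li and Lin, 2023; Cutkosky et al., 2023; Okamura et al., 2024).

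## 3 Preliminaries and Analytical Framework

### 3.1 Problem Setting and Notations

We minimize $F(w)=\frac1n\sum_{i=1}^nf_i(w)$ over $\mathbb R^d$, starting at $w^0$. A point is $\varepsilon$-stationary if $\|\nabla F(w)\|\le\varepsilon$. We write $K=L\Delta/\varepsilon^2$.

The indices $i_0,i_1,\dots$ are independent and uniform on $[n]$. Let $\mathcal F_t$ be the $\sigma$-algebra generated by $i_0,\dots,i_t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The cached gradients after step $t$ are $U_i^t$, and their average is $u^t$. We measure staleness by

$$\delta_i^t=\nabla f_i(w^t)-U_i^{t-1},\qquad V_t=\frac1n\sum_i\|\delta_i^t\|^2 .$$

### 3.2 Assumptions

**Assumption 1 (Bounded Gap).** $F(w^0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** $\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(w')\|^2\le L^2\|w-w'\|^2$ for all $w,w'$.

**Assumption 3 (Lipschitz Hessian).** $\|\nabla^2F(w)-\nabla^2F(w')\|\le\rho\|w-w'\|$ for all $w,w'$.

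Assumption 2 implies that $F$ is $L$-smooth. Assumption 3 concerns only $F$ and is used only in Theorem 3. We assume no bound on the differences between components.

### 3.3 The Algorithm and its Variants

> **Algorithm 1 (SAG with step size $\eta$).** For $t=0,1,\dots$:
> 1. Set $U_{i_t}^t=\nabla f_{i_t}(w^t)$, and keep $U_i^t=U_i^{t-1}$ for $i\ne i_t$.
> 2. Set $u^t=\frac1n\sum_iU_i^t$ and $w^{t+1}=w^t-\eta u^t$.

Three initializations are in use:

- **Full:** $U_i^{-1}=\nabla f_i(w^0)$, as in ACE.
- **Centered:** $U_i^{-1}=\nabla f_i(w^0)-\nabla F(w^0)$, as in Schmidt et al. (2017).
- **Zero:** $U_i^{-1}=0$, also from Schmidt et al. (2017).

We also consider the **averaged model**

$$\bar w^t=\frac1{nb_t}\sum_{s=0}^t\Big(1-\frac1n\Big)^{t-s}w^s,\qquad b_t=1-\Big(1-\frac1n\Big)^{t+1}.$$

It takes one extra vector of storage and does not affect the run.

### 3.4 Theoretical Motivation: An Error Decomposition

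Since $u^t=u^{t-1}+\delta_{i_t}^t/n$, we have

$$u^t=\Big(1-\frac1n\Big)u^{t-1}+\frac1n\nabla F(w^t)+\xi^t,\qquad \mathbb E_t\xi^t=0,\quad\mathbb E_t\|\xi^t\|^2\le\frac{V_t}{n^2}.\tag{1}$$

Let $m^t$ follow the same recursion without $\xi^t$, along the same iterates, starting from $m^{-1}=u^{-1}$. Then

$$u^t-\nabla F(w^t)=\underbrace{u^t-m^t}_{A^t,\ \text{Noise}}+\underbrace{m^t-\nabla F(w^t)}_{C^t,\ \text{Delay}} .\tag{2}$$

The participation bias, called Term B by Chang et al., is absent because $m^t$ depends on the components only through $F$.

## 4 Theoretical Comparison of Iterates and Averages

**Term A: Noise Analysis.** By (1), the accumulated squared noise is at most $\frac1n\sum_t\mathbb EV_t$. This is $n$ times smaller than the direct bound $\sum_t\mathbb EV_t$ on the whole error, and it permits steps of order $1/(\sqrt nL)$. (Details in Appendix B.)

**Term C: Delay Analysis.** Delay acts as inertia. Up to noise, the energy $F(w^t)+\frac{\eta n}2\|u^t\|^2$ loses only a $2/n$ fraction of its kinetic part per step. An iterate that enters a narrow valley therefore climbs almost all the way out on the other side.

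Our hard function has one valley per coordinate, with slope of order $\varepsilon$ and depth of order $\varepsilon^2/L$. A new coordinate enters its valley about every $\tau=\sqrt{n/(\eta L)}$ steps. It leaves on a plateau that is lower than its starting level by only a $\tau/n$ fraction of the depth. Some coordinate is always on a steep slope, but $F$ decreases by only about $\varepsilon^2/(nL)$ per step. (Details in Appendix C.)

**Convergence rates.** These two effects give the following theorems.

**Theorem 1 (Lower Bound for All Iterates).** *There are absolute constants $c_0,C_0>0$ with the following property. Fix $n\ge3$, any $\eta>0$, and one of the three initializations. Assume $K\ge C_0\ln^2n$. If $\eta>16/L$ and the initialization is not full, assume $K\ge C_0n^2\ln n$. Then there is a problem with $f_1=\dots=f_n$, satisfying Assumptions 1 and 2, on which, with probability at least $1-1/n$,*

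$$\|\nabla F(w^t)\|>\varepsilon\qquad\text{for all}\quad t\le\frac{c_0}{1+\min\{\eta L,1\}\ln n}\cdot\frac{nL\Delta}{\varepsilon^2}.$$

**Theorem 2 (Upper Bounds).** *Suppose Assumptions 1 and 2 hold, and let $T\ge1$.*

*(a) With full or centered initialization and $\eta=1/(4nL)$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\le\frac{28\,nL\Delta}T .$$

*(b) With centered initialization and $\eta=1/(4\sqrt nL)$,*

$$\frac1T\sum_{t<T}\mathbb E\|u^t\|^2\le\frac{8\sqrt n\,L\Delta}T .$$

**Theorem 3 (Rate of the Averaged Model).** *Suppose Assumptions 1–3 hold. Use centered initialization and $\eta\le1/(4\sqrt nL)$. Let $T\ge2n$, and draw $t$ uniformly from $\{n,\dots,T-1\}$, independently of the run. Then*

$$\mathbb E\|\nabla F(\bar w^t)\|\le8\sqrt{\frac\Delta{\eta T}}+\frac{16\rho n^2\eta\Delta}T .$$

*For $\eta=\min\{1/(4\sqrt nL),\,1/(n\sqrt{\rho\varepsilon})\}$, this is at most $\varepsilon$ after*

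$$O\Big(n+\frac{\sqrt n\,L\Delta}{\varepsilon^2}+\frac{n\sqrt\rho\,\Delta}{\varepsilon^{3/2}}\Big)$$

*gradient evaluations.*

**Comparative Insights.** Table 1 places these rates next to the known ones.

*Table 1: Gradient evaluations for accuracy $\varepsilon$, omitting an additive $n$.*

| Method | Quantity made small | Evaluations |
|---|---|---|
| Gradient descent | Gradient at an iterate | $O(nK)$ |
| SAGA (Reddi et al.) | Gradient at an iterate | $O(n^{2/3}K)$ |
| SPIDER, PAGE | Gradient at an iterate | $O(\sqrt nK)$ |
| **SAG** (Theorems 1, 2a) | Gradient at an iterate | $\Omega(nK/\ln n)$ and $O(nK)$ |
| **SAG** (Theorem 2b) | Cached average | $O(\sqrt nK)$ |
| **SAG** (Theorem 3, $\varepsilon\le L^2/(n\rho)$) | Gradient at the averaged model | $O(\sqrt nK)$ |

- Theorem 2(a) has the order already suggested by delay analyses. We include it to show that Theorem 1 is tight up to a constant when $\eta\le1/(L\ln n)$.
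- The slowdown occurs with identical components, so no bound on heterogeneity can prevent it.
- The norm of the cached average is an unreliable stopping test for the current model. Take the problem of Theorem 1 with the settings of Theorem 2(b). Over $\Theta(nK)$ steps, the mean of $\|u^t\|^2$ is $O(\varepsilon^2/\sqrt n)$, while with high probability every true gradient has norm above $\varepsilon$.
- Theorem 3 is not optimal among all algorithms under Assumption 3, since more elaborate methods attain an $\varepsilon^{-7/4}$ dependence (Agarwal et al., 2017). It shows that SAG can reach the SPIDER rate with no change to its updates.

## 5 Conclusion

On general smooth non-convex sums, the iterates of SAG are at most a logarithmic factor faster than gradient descent in the worst case, for any constant step size. The cause is the delay term. The cached average converges $\sqrt n$ times faster, and under Hessian smoothness so does the averaged model at high accuracy.

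Our results concern uniform sampling and constant steps. We leave open the factor $\ln n$ for step sizes between $1/(L\ln n)$ and $16/L$, varying step sizes, and whether averaging helps without Assumption 3.

---

## Appendix A: Useful Lemmas

We use two standard facts. An $L$-smooth function $G$ satisfies $\|\nabla G\|^2\le2L(G-\inf G)$. A nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$ (Ville's inequality).

**Lemma a.1.** *If nonnegative numbers satisfy $\sqrt{x_{t+1}}\le\sqrt{1-1/n}\,\sqrt{x_t}+\sqrt{g_t}$, then*

$$\sum_{t=0}^Tx_t\le2nx_0+4n^2\sum_{t<T}g_t .$$

*Proof.* Put $\kappa=1/(2n)$, so that $\sqrt{1-1/n}\le1-\kappa$. Convexity of the square gives $x_{t+1}\le(1-\kappa)x_t+g_t/\kappa$. Summing gives $\kappa\sum_{t=0}^Tx_t\le x_0+\sum_{t<T}g_t/\kappa$. ∎

For $B>0$, define

$$\psi_B(s)=\int_0^s\min\{1,(2-x/B)^+\}\,dx .$$

Then $\psi_B(s)=s$ for $s\le B$, and $\sup\psi_B=3B/2$. The derivative $\psi_B'$ lies in $[0,1]$, is $1/B$-Lipschitz, and vanishes beyond $2B$.

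**Lemma a.2 (Truncation).** *If $S\ge0$ is $1$-smooth, then $\psi_B\circ S$ is $5$-smooth.*

*Proof.* The gradient is $\psi_B'(S)\nabla S$. It vanishes near any point where $S>2B$. At any other point, its pointwise Lipschitz constant is at most $1+\|\nabla S\|^2/B\le1+2S/B\le5$. A bound that holds at every point of $\mathbb R^d$ is also a global Lipschitz bound. ∎

## Appendix B: Proofs of the Convergence Rates

Write $\mathcal U=\sum_{t<T}\mathbb E\|u^t\|^2$.

### B.1 Staleness and Energy

**Lemma a.3.** $\ \sum_{t=0}^T\mathbb EV_t\le2nV_0+4n^2L^2\eta^2\,\mathcal U$.

*Proof.* We have

$$\delta_i^{t+1}=\mathbf 1\{i\ne i_t\}\,\delta_i^t+\nabla f_i(w^{t+1})-\nabla f_i(w^t),$$

and $i_t$ is independent of the vectors $\delta_i^t$. Minkowski's inequality and Assumption 2 give

$$\sqrt{\mathbb EV_{t+1}}\le\sqrt{1-1/n}\,\sqrt{\mathbb EV_t}+L\eta\sqrt{\mathbb E\|u^t\|^2}.$$

Now apply Lemma a.1. ∎

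**Lemma a.4.** *Suppose the initialization is centered and $\eta\le1/(4\sqrt nL)$, or it is full and $\eta\le1/(4nL)$. Then $V_0\le2L\Delta$ and $\mathcal U\le2\Delta/\eta$.*

*Proof.* Let $t\ge1$. Expanding $u^t=u^{t-1}+\delta_{i_t}^t/n$ gives

$$\mathbb E_t\|u^t\|^2=\|u^{t-1}\|^2+\frac2n\langle u^{t-1},\nabla F(w^t)-u^{t-1}\rangle+\frac{V_t}{n^2}.$$

Since $w^{t-1}=w^t+\eta u^{t-1}$, smoothness gives

$$F(w^t)+\eta\langle\nabla F(w^t),u^{t-1}\rangle\le F(w^{t-1})+\frac{L\eta^2}2\|u^{t-1}\|^2 .$$

For $\Phi_t=F(w^t)+\frac{\eta n}2\|u^t\|^2$, the inner products with $\nabla F(w^t)$ cancel, and

$$\mathbb E_t\Phi_t\le\Phi_{t-1}-\eta\Big(1-\frac{L\eta}2\Big)\|u^{t-1}\|^2+\frac\eta{2n}V_t .$$

Sum over $1\le t\le T$, and use $\Phi_T\ge\inf F$ and Lemma a.3:

$$\eta\Big(1-\frac{L\eta}2-2nL^2\eta^2\Big)\mathcal U\le\Delta+\frac{\eta n}2\mathbb E\|u^0\|^2+\eta\Big(1-\frac1{2n}\Big)V_0 .$$

The factor in parentheses on the left is at least $3/4$. Put $g=\nabla F(w^0)$, so that $\|g\|^2\le2L\Delta$.

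- With centered initialization, $V_0=\|g\|^2$ and $u^0=g/n$. The right side equals $\Delta+\eta\|g\|^2\le3\Delta/2$.
- With full initialization, $V_0=0$ and $u^0=g$. The right side is at most $(1+n\eta L)\Delta\le3\Delta/2$. ∎

### B.2 Proof of Theorem 2

Part (b) follows directly from Lemma a.4.

For part (a), the vector $\nabla F(w^t)-u^t=\frac1n\sum_{i\ne i_t}\delta_i^t$ has squared norm at most $V_t$. Lemmas a.3 and a.4 then give

$$\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\le(2+8n^2L^2\eta^2)\,\mathcal U+4nV_0\le20nL\Delta+8nL\Delta.\qquad∎$$

### B.3 Proof of Theorem 3

**Noise.** By (1), $A^t=(1-\frac1n)A^{t-1}+\xi^t$ with $A^{-1}=0$. Hence

$$\mathbb E\|A^t\|^2\le\Big(1-\frac1n\Big)\mathbb E\|A^{t-1}\|^2+\frac{\mathbb EV_t}{n^2}.$$

Summing, and using Lemmas a.3 and a.4,

$$\sum_{t<T}\mathbb E\|A^t\|^2\le\frac1n\sum_{t<T}\mathbb EV_t\le2V_0+4nL^2\eta^2\,\mathcal U\le\frac{3\Delta}{2\eta}.$$

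Since $m^t=u^t-A^t$, it follows that $\sum_{t<T}\mathbb E\|m^t\|^2\le7\Delta/\eta$.

**Delay.** Define

$$D_t=\frac1n\sum_{s\le t}\Big(1-\frac1n\Big)^{t-s}\|w^t-w^s\|^2 .$$

Then $D_0=0$, and Minkowski's inequality gives $\sqrt{D_{t+1}}\le\sqrt{1-1/n}\,\sqrt{D_t}+\eta\|u^t\|$. By Lemma a.1,

$$\sum_{t<T}\mathbb ED_t\le4n^2\eta^2\,\mathcal U\le8n^2\eta\Delta .$$

**Combining the terms.** Let $\pi_s$ be the weights that define $\bar w^t$. They sum to one. Centered initialization gives $m^{-1}=0$, so $\sum_s\pi_s\nabla F(w^s)=m^t/b_t$. Expand each $\nabla F(w^s)$ around $\bar w^t$. The linear terms cancel, and Assumption 3 gives

$$\Big\|\nabla F(\bar w^t)-\frac{m^t}{b_t}\Big\|\le\frac\rho2\sum_s\pi_s\|w^s-\bar w^t\|^2\le\frac\rho2\sum_s\pi_s\|w^s-w^t\|^2=\frac{\rho D_t}{2b_t}.$$

For $t\ge n$ we have $b_t\ge1/2$, so $\|\nabla F(\bar w^t)\|\le2\|m^t\|+\rho D_t$. Averaging over the $T-n\ge T/2$ values of $t$ and applying Jensen's inequality proves the first claim.

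The stated step size satisfies $\rho n^2\eta\le1/(\eta\varepsilon)$. Thus $T\ge\max\{2n,\,256\Delta/(\eta\varepsilon^2)\}$ makes the bound at most $\varepsilon/2+\varepsilon/16$. Initialization costs $n$ further gradients. ∎

## Appendix C: Proof of the Lower Bound

Throughout, $w^0=0$ and all components equal $F$. The centered and zero initializations therefore coincide. The main step is the following statement.

**Theorem a.1.** *Let $n\ge3$ and $\ell=\min\{L/5,\,1/(\eta\ln n)\}$, and suppose $\ell\Delta/\varepsilon^2\ge252\ln n$. There is an $L$-smooth $F$ satisfying Assumption 1 such that, for each initialization, with probability at least $1-n^{-5}$,*

$$\|\nabla F(w^t)\|>\varepsilon\qquad\text{for all}\quad t\le\frac{n\ell\Delta}{4\cdot10^6\,\varepsilon^2}.$$

Put $a=\sqrt{\eta\ell/n}$. We first treat $an<800$, and then $an\ge800$ in Sections C.2–C.5.

### C.1 Small Steps

Suppose $an<800$. On the real line, take $F(w)=-\psi_B(2\varepsilon w)$ with $B=2\Delta/3$. Its gap is $\Delta$, and its smoothness constant is $6\varepsilon^2/\Delta\le L$.

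All cached gradients lie in $[-2\varepsilon,0]$, so $w^t\le2\varepsilon\eta t$. Hence $|F'(w^t)|=2\varepsilon$ for $t\le\Delta/(6\eta\varepsilon^2)$. Since $1/\eta>n\ell/800^2$, this proves Theorem a.1 in this case.

### C.2 The Construction

Suppose now that $an\ge800$, and set $\gamma=200/(an)$. Since $a^2n=\eta\ell\le1/\ln n\le1$, we have

$$n\ge800^2,\qquad a\le\frac1{\sqrt n},\qquad\frac{200}{\sqrt n}\le\gamma\le\frac14,\qquad a\le\frac\gamma{200}.\tag{a.1}$$

Let $q=\sqrt{1-\gamma}$ and $Y=2+2q$. Define a force $\varphi$ and a depth $H$ by

$$\varphi(y)=\begin{cases}y,&0\le y\le1,\\2-y,&1\le y\le2+q,\\y-Y,&2+q\le y\le Y,\\0,&\text{otherwise,}\end{cases}\qquad H(y)=\int_0^y\varphi .$$

The force is $1$-Lipschitz, with $|\varphi|\le1$, and $0\le H\le1$. On the plateau $[Y,\infty)$ we have $H=\gamma$. Moreover,

$$H(y)\ge\gamma+\frac{(Y-y)^2}{36}\qquad(1\le y\le Y).\tag{a.2}$$

Indeed, on $[1,2+q]$ we have $H\ge1/2$ and $Y-y\le3$. On $[2+q,Y]$ we have $H=\gamma+(Y-y)^2/2$.

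Set

$$\lambda=\frac{3\varepsilon}\ell,\qquad B=\frac{\ell\Delta}{14\varepsilon^2},\qquad T=\Big\lfloor\frac{nB}{1600}\Big\rfloor,\qquad d=\lceil2aT+\ln n\rceil+1,$$

and define

$$S(w)=\sum_{k=0}^{d-1}H\big(e^{-k}+w_k/\lambda\big),\qquad F(w)=-\ell\lambda^2\,\psi_B(S(w)).$$

By Lemma a.2 and rescaling, $F$ is $5\ell$-smooth and hence $L$-smooth. Its gap is at most $\frac32B\ell\lambda^2\le\Delta$.

We analyze the run on the separable function $-\ell\lambda^2S$. As long as $S(w^t)\le B$, this run has the same iterates and gradients as the run on $F$.

Fix a coordinate $k$ and put $y_t=e^{-k}+w_k^t/\lambda$. Write the $k$-th entry of $U_i^t$ as $-\ell\lambda c_i^t$, so that $c_i^t$ is a cached force. Let $v_t=a\sum_ic_i^t$, and let $r_t=c_{i_t}^{t-1}$ be the force overwritten at step $t$. Algorithm 1 becomes

$$v_t=v_{t-1}+a\big(\varphi(y_t)-r_t\big),\qquad y_{t+1}=y_t+av_t .\tag{a.3}$$

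The initial cached forces either all equal $y_0$ or all equal $0$.

### C.3 Entering the Valleys

Let $(z_t,\omega_t)$ be the position and velocity in (a.3) when $\varphi$ is replaced by the identity and $z_0=1$. Use the same indices and the same type of initialization. Then $z_t$ is increasing, and the cached forces lie in $[0,z_t]$. Also $z_{t+1}\ge(1+a^2)z_t$, so the entry times

$$s_k=\min\{t:z_t>e^k\}$$

are finite. By linearity, coordinate $k$ satisfies $y_t=e^{-k}z_t$ for all $t\le s_k$.

**Lemma a.5.** *For every index sequence:*

1. *Any $j$ consecutive steps contain at most $2aj+\ln n+1$ entry times.*
2. *At every $t\le T$, some coordinate has $y_t\in(1/e,1]$.*

*Proof.* Overwritten forces are nonnegative, so $\omega_t\le\omega_{t-1}+az_t$. Therefore

$$z_{t+1}+\omega_t=z_t+(1+a)\omega_t\le e^{2a}(z_t+\omega_{t-1}).$$

Since $\omega_{t-1}\le anz_t$ and $1+an\le n$, we obtain $z_{t+j}\le ne^{2aj}z_t$. This proves the first claim.

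It also gives $0\le\ln z_t\le2aT+\ln n$ for $t\le T$. The coordinate $k=\lceil\ln z_t\rceil\le d-1$ then has $t<s_k$ and $y_t=e^{-k}z_t\in(1/e,1]$. ∎

### C.4 Crossing a Valley

**Lemma a.6.** *Let $k\ge\ln n$ and $J=\lceil3\ln n/a\rceil$. With probability at least $1-2n^{-6}$, coordinate $k$ satisfies $y_t\ge Y$ for all $t\ge s_k+J$.*

*Proof.* Here $y_0\le1/n$. Define the stopping time

$$\sigma=\inf\{t\ge0:\ y_t\ge Y\ \text{or}\ v_t\le0\}.$$

The positions increase up to time $\sigma$.

*Step 1: Bounded speed.* Let $Q_t=\sum_i(c_i^t)^+$. We claim that

$$v_t\le aQ_t\le4\qquad(0\le t\le\sigma).\tag{a.4}$$

While $y_t\le2$, all cached forces are nonnegative, so $aQ_t=v_t\le v_{t-1}+a$. Also $v_0\le any_0\le1$. If $v_t>1$, let $j<t$ be the last time with $v_j\le1$. Then $2\ge y_t-y_{j+1}\ge a(t-j-1)$, and so $v_t\le1+a(t-j)\le4$.

Once $y_t>2$, the fresh forces are nonpositive, so $Q_t$ cannot increase. This proves (a.4).

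For $1\le t\le\sigma$, the increments $h_t=y_t-y_{t-1}=av_{t-1}$ therefore satisfy

$$0<h_t\le4a,\qquad\sum_{t=1}^\sigma h_t\le Y+4a\le5 .$$

*Step 2: Loss from overwriting.* For $t\ge1$, let

$$X_t=\mathbf 1\{t\le\sigma\}\,\frac{h_tr_t^+}{4a}\in[0,1].$$

Both $h_t$ and the event $\{t\le\sigma\}$ are $\mathcal F_{t-1}$-measurable, and $\mathbb E_tr_t^+=Q_{t-1}/n$. By (a.4), $\sum_t\mathbb E_tX_t\le5/(a^2n)$.

Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\big(\sum_{s\le t}(X_s-2\mathbb E_sX_s)\big)$ is a supermartingale. By Ville's inequality, $\sum_tX_t\le20/(a^2n)$ except with probability $e^{-10/(a^2n)}\le n^{-10}$. On this event,

$$\sum_{t=1}^\sigma h_tr_t^+\le\frac{80}{an}=\frac{2\gamma}5 .\tag{a.5}$$

*Step 3: Reaching the plateau.* Assume (a.5). For $1\le t\le\sigma$, equation (a.3) and the Lipschitz property of $\varphi$ give

$$\frac{v_t^2-v_{t-1}^2}2\ge v_{t-1}(v_t-v_{t-1})=h_t\big(\varphi(y_t)-r_t\big)\ge H(y_t)-H(y_{t-1})-\frac{h_t^2}2-h_tr_t^+ .$$

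By (a.1), $\sum_th_t^2/2\le10a\le\gamma/20$ and $H(y_0)\le1/(2n^2)\le\gamma/20$. Summing therefore yields

$$v_t^2\ge2H(y_t)-\gamma\qquad(1\le t\le\sigma).\tag{a.6}$$

Consider any $t\le\sigma$.

- If $y_t\le1$, then $v_t\ge ay_t>0$.
- If $y_t>1$, then $H(y_t)\ge\gamma$, so $|v_t|\ge\sqrt\gamma$. Since $v_t\ge v_{t-1}-2a>-2a>-\sqrt\gamma$, we get $v_t\ge\sqrt\gamma$.

So $\sigma$ can only be triggered by reaching $Y$. For $s_k\le t<\sigma$, inequalities (a.2) and (a.6) give

$$v_t\ge\sqrt{\gamma+(Y-y_t)^2/18}\ge\frac{\sqrt\gamma+Y-y_t}6 .$$

The quantity $\sqrt\gamma+Y-y_t$ is at most $4$ at time $s_k$. Before $\sigma$, it exceeds $\sqrt\gamma$ and each step multiplies it by at most $1-a/6$. But $4e^{-aJ/6}\le4/\sqrt n\le\sqrt\gamma$. We conclude that

$$\sigma\le s_k+J,\qquad y_\sigma\ge Y,\qquad v_\sigma\ge\sqrt\gamma .\tag{a.7}$$

*Step 4: Staying on the plateau.* Condition on $\mathcal F_\sigma$ and assume (a.7). Since $\sum_ic_i^\sigma>0$ and $|c_i^\sigma|\le1$,

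$$\sum_i(c_i^\sigma)^2\le\sum_i|c_i^\sigma|\le2Q_\sigma\le\frac8a .$$

Consider an auxiliary continuation of (a.3) in which every fresh force after $\sigma$ is zero. Each cached force is overwritten at most once before it becomes zero, so $\sum_{t>\sigma}r_t^2\le8/a$. Define

$$Z_t=y_t+anv_t,\qquad N_t=\sum_{\sigma<s\le t}(r_s-\mathbb E_sr_s).$$

Since $\mathbb E_{t+1}r_{t+1}=v_t/(an)$, we have

$$Z_t=Z_\sigma-a^2nN_t,\qquad y_{t+1}=\Big(1-\frac1n\Big)y_t+\frac1nZ_t .\tag{a.8}$$

Let $\theta=\sqrt\gamma/16$. The inequality $e^{x-x^2}\le1+x$, valid for $|x|\le1/2$, shows that $\exp\big(\theta N_t-\theta^2\sum_{\sigma<s\le t}r_s^2\big)$ is a supermartingale. Hence

$$\Pr\Big(\exists t:\ N_t\ge\frac{\sqrt\gamma}a\Big)\le\exp\Big(-\frac{\theta\sqrt\gamma}a+\frac{8\theta^2}a\Big)=\exp\Big(-\frac{200}{32a^2n}\Big)\le n^{-6}.$$

Outside this event, $Z_t\ge Z_\sigma-an\sqrt\gamma\ge Y$ for all $t\ge\sigma$. By (a.8) and induction, $y_t\ge Y$ for all $t\ge\sigma$. The true force vanishes there, so the auxiliary continuation is the true run.

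Adding the failure probabilities of Steps 2 and 4 completes the proof. ∎

### C.5 Proof of Theorem a.1

Call a coordinate $k\ge\ln n$ *failed* if the conclusion of Lemma a.6 does not hold for it. By Markov's inequality, at most $\gamma d$ coordinates fail, except with probability $2n^{-6}/\gamma\le n^{-5}$. This needs no independence between coordinates.

On that event, fix $t\le T$ and bound the contributions to $S(w^t)$:

- Coordinates with $t<s_k$ have positions that form a geometric sequence in $(0,1]$. They contribute at most $1/(2(1-e^{-2}))<1$.
- Coordinates with $k<\ln n$ contribute at most $\ln n+1$.
- Coordinates with $t-J<s_k\le t$ contribute at most $2aJ+\ln n+1\le7\ln n+2$, by Lemma a.5.
- Failed coordinates contribute at most $\gamma d$.
- All remaining coordinates lie on the plateau and contribute at most $\gamma d$.

Using $d\le2aT+\ln n+2$, $\gamma a=200/n$, $\gamma\le1/4$ and $\ln n\ge13$, we get

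$$S(w^t)\le2\gamma d+8\ln n+4\le\frac{800T}n+9\ln n\le B .$$

The last inequality uses $T\le nB/1600$ and $B\ge18\ln n$.

The run we analyzed is therefore the run on $F$ through time $T$. By Lemma a.5,

$$\|\nabla F(w^t)\|>\frac{\ell\lambda}e=\frac{3\varepsilon}e>\varepsilon\qquad\text{for all}\quad t\le T=\Big\lfloor\frac{n\ell\Delta}{22400\,\varepsilon^2}\Big\rfloor.\qquad∎$$

### C.6 Proof of Theorem 1

Take $C_0=5000$ and $c_0=10^{-8}$.

**Case 1: $\eta\le16/L$.** Here $\ell\ge L/(16\ln n)$, so $K\ge C_0\ln^2n$ implies the hypothesis of Theorem a.1. The claim follows because

$$\ell\ge\frac L{5+\eta L\ln n}\ge\frac L{16\,(1+\min\{\eta L,1\}\ln n)} .$$

In the remaining cases, we show that the run never reaches an $\varepsilon$-stationary point, with the stated probability.

**Case 2: $\eta>16/L$, full initialization.** The construction works whenever $\eta\ge7/L$. Set $j=\lfloor\eta L/(2\pi)\rfloor\ge1$ and $\nu=\pi j/(\eta\varepsilon)$, and take

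$$F(w)=-\frac{2\varepsilon}\nu\sin(\nu w).$$

Its smoothness constant is $2\pi j/\eta\le L$. Since $j\ge\eta L/(4\pi)$, its gap is at most $8\varepsilon^2/L\le\Delta$. Its derivative equals $-2\varepsilon$ on the lattice $2\eta\varepsilon\mathbb Z$. By induction, all cached gradients equal $-2\varepsilon$ and $w^t=2\eta\varepsilon t$.

**Case 3: $\eta\ge7n/L$, zero or centered initialization.** Use the function of Case 2 with $\eta/n$ in place of $\eta$. By induction, every cached gradient is $0$ or $-2\varepsilon$, and the iterates stay in $(2\eta\varepsilon/n)\mathbb Z$. The derivative equals $-2\varepsilon$ on this lattice.

**Case 4: $16/L<\eta<7n/L$, zero or centered initialization.** Put $p=2\eta\varepsilon$, $N=\lceil2n\ln n\rceil$ and $R=Np$. Take $F(w)=g_1(w_1)+g_2(w_2)$. Each derivative $g_l'$ equals $-2\varepsilon$ plus symmetric triangular bumps of height $8\varepsilon$ and base $p/2$. The bumps of $g_1'$ occupy the first halves of the intervals $[R+jp,\,R+(j+1)p]$, $j\ge0$. Those of $g_2'$ occupy the second halves.

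The smoothness constant is $32\varepsilon/p=16/\eta\le L$. Each bump has area $2\varepsilon p$, so both functions are periodic beyond $R$. The gap is therefore at most

$$4\varepsilon(R+p)=8\eta\varepsilon^2(N+1)\le\frac{200\,n^2\ln n\;\varepsilon^2}L\le\Delta .$$

During the first $N$ steps, the two coordinates agree and stay at most $R$, so every fresh partial derivative is $-2\varepsilon$. With probability at least $1-n(1-1/n)^N\ge1-1/n$, every index is drawn in these steps. All cached partial derivatives then equal $-2\varepsilon$.

For at least one $l\in\{1,2\}$, the lattice $w_l^N+p\mathbb Z$ avoids the interiors of the bumps of $g_l'$. That coordinate advances by exactly $p$ at every later step, and its partial derivative stays equal to $-2\varepsilon$. ∎
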